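\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, stmaryrd}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{An elementary proof of the null controllability in uniform time of a viscous Burgers-particle system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a point mass moving in a viscous Burgers fluid on an interval and controlled by a force on the mass. Ramaswamy, Roy and Takahashi proved that the fluid and the mass can be brought to rest, with the mass within any given distance of a given target, in a (possibly large) time independent of the initial data. We give a short proof of this theorem which uses no earlier controllability result. We prescribe the motion of the mass and compute the force afterwards. Apart from well-posedness, the tools are energy estimates, sine series and Lagrange interpolation.
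\end{abstract}

\bigskip

\noindent{\bf Keywords.} Fluid-particle system, Burgers equation, null controllability, time iteration\\
\noindent{\bf AMS subject classifications.} 93B05, 35Q35, 35R37, 74F10.

\tableofcontents

\section{Introduction and main result}

We study a viscous fluid which fills the interval $(0,1)$ and carries a particle of mass $m>0$. The velocity $u$ of the fluid and the position $h$ of the particle solve
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
\partial_t u-\partial_{xx}u+u\,\partial_x u=0, & t\in(0,T),\ x\in(0,1)\setminus\{h(t)\},\\[4pt]
u(t,0)=u(t,1)=0,\quad u(t,h(t))=h'(t), & t\in(0,T),\\[4pt]
mh''(t)=\llbracket\partial_x u\rrbracket(t,h(t))+g(t), & t\in(0,T),\\[4pt]
u(0,\cdot)=u_0,\quad h(0)=h_0,\quad h'(0)=\ell_0.
\end{array}
\right.
\end{equation}
Here $\llbracket f\rrbracket(x)=f(x^+)-f(x^-)$, and the force $g$ is the control.

The uncontrolled model is due to V\'azquez and Zuazua \cite{VZ}. For controls at the ends of the interval, local null controllability was obtained by Doubova and Fern\'andez-Cara \cite{DF} with two controls, and by Liu, Takahashi and Tucsnak \cite{LTT} with one. The control by a force on the particle was studied by C\^indea, Micu, Roven\c{t}a and Tucsnak \cite{CMRT}. By spectral and fixed point techniques, they proved local exact controllability to the rest states in which the position is an irrational algebraic number. They deduced a global result in a time depending on the data. Global exponential stabilization by such a force is proved by Tucsnak and Xu \cite{TX}.

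Ramaswamy, Roy and Takahashi removed the dependence of the control time on the data. Our purpose is to give a simpler proof of their theorem.

\begin{Theorem}[{\cite[Theorem 1.2]{RRT}}]\label{main}
Let $\varepsilon>0$ and $h_T\in(0,1)$. There is a time $T>0$ such that, whatever the data $h_0\in(0,1)$, $\ell_0\in\mathbb R$ and $u_0\in L^2(0,1)$, one can find $g\in L^2(0,T)$ for which the weak solution of \eqref{system} exists on $[0,T]$ and satisfies
$$
|h(T)-h_T|<\varepsilon,\qquad h'(T)=0,\qquad u(T,\cdot)=0.
$$
\end{Theorem}

The proof in \cite{RRT} carries the particle along a prescribed path to a point near $h_T$, and holds it there until the fluid velocity is small, by an estimate of Coron \cite[Lemma 9]{Coron}. We keep these two steps and include their short proofs. The hard part is to pass from a small velocity to zero, and for this \cite{RRT} invokes the local controllability theorem \cite[Theorem 9.1]{CMRT}. We replace that theorem by the direct argument of Section \ref{sec_step}, which rests on three observations.
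\begin{itemize}
\item The path can be prescribed up to the final time. Newton's law is then only a formula for $g$, and the linearized problem is a pair of Dirichlet heat equations with explicit eigenvalues.
\item For a dense set of final positions, these eigenvalues are distinct integer multiples of one number. No Diophantine approximation is needed.
\item It is enough to cancel finitely many modes at a time, with a crude bound on the cost. One induction then absorbs both the remaining modes and the nonlinear terms. We need neither the null controllability of the linearized system nor a fixed point.
\end{itemize}

The devices behind the third point are known. The reduction to moments goes back to Fattorini and Russell \cite{FR}, and the alternation of low-frequency control with free decay to Lebeau and Robbiano \cite{LR}. Quadratic errors are removed on shrinking time intervals by Alabau-Boussouira, Cannarsa and Urbani \cite{ACU}, and in Marbach's reformulation \cite[Section 3]{Marbach} of the method of \cite{LTT}. Our Lemma \ref{moments} is a crude variant of \cite[Section 1.3]{Marbach}, where the cost of a finite moment problem is estimated through Gautschi's bound \cite{Gautschi} for inverse Vandermonde matrices. As in \cite{RRT}, the time $T$ that we obtain is not small.

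Section \ref{sec_pre} contains the notion of solution, the equations for a prescribed path and the statement of the inductive step. Theorem \ref{main} is derived in Section \ref{sec_main}, and the inductive step is proved in Section \ref{sec_step}.

\section{Preliminaries}\label{sec_pre}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(0,1)$. Solutions are understood as in \cite{CMRT,RRT}.

\begin{Def}\label{weak}
A weak solution of \eqref{system} on $[0,T]$ is a pair
$$
h\in C^1([0,T];(0,1)),\qquad u\in C^0([0,T];L^2(0,1))\cap L^2(0,T;H^1_0(0,1))
$$
which takes the initial data, satisfies $u(t,h(t))=h'(t)$ for almost every $t$, and satisfies
\begin{equation}\label{identity}
\Big[\langle u,\psi\rangle+mh'\xi\Big]_0^t
=\int_0^t\Big(\langle u,\partial_t\psi\rangle+\big\langle \tfrac12u^2-\partial_xu,\partial_x\psi\big\rangle+mh'\xi'+g\xi\Big)\,ds
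\end{equation}
for all $t\in[0,T]$ and all $\psi\in H^1(0,T;L^2(0,1))\cap L^2(0,T;H^1_0(0,1))$ such that $\xi(s):=\psi(s,h(s))$ belongs to $H^1(0,T)$.
\end{Def}

The continuity of $h'$ is no restriction: it follows from \eqref{identity} with $\psi=1$ near the range of $h$. The words ``the weak solution'' in Theorem \ref{main} refer to the following well-posedness result; see \cite[Theorems 4.1 and 5.1]{CMRT} and \cite[Section 2]{RRT}. (The mass, normalized to $1$ in \cite{CMRT}, enters only as a constant weight in the energy.)

\begin{Proposition}\label{cauchy}
Let $h_0\in(0,1)$, $\ell_0\in\mathbb R$, $u_0\in L^2(0,1)$ and $g\in L^2(0,T)$. Then \eqref{system} has a weak solution on some interval $[0,\tau]$ with $\tau>0$, and it has at most one on any such interval.
\end{Proposition}

Suppose now that the path $h$ is given. Set $L_1=h$ and $L_2=1-h$. Rescaling the unknown of \cite[Section 4]{RRT}, we describe the fluid on the two sides of the particle by functions $z_1,z_2$ of $t$ and $y\in(0,1)$:
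\begin{equation}\label{change}
u(t,L_1y)=L_1'\,y+\frac{z_1(t,y)}{L_1},\qquad
-u(t,1-L_2y)=L_2'\,y+\frac{z_2(t,y)}{L_2}.
\end{equation}
The Burgers equation is invariant under $u(t,x)\mapsto-u(t,1-x)$. By the chain rule, the first two lines of \eqref{system} therefore become
\begin{equation}\label{z}
\partial_tz_j-L_j^{-2}\big(\partial_{yy}z_j-z_j\partial_yz_j\big)=-L_jL_j''\,y,\qquad z_j(t,0)=z_j(t,1)=0\qquad(j=1,2).
\end{equation}

\begin{Proposition}\label{path}
Let $h:[T_0,T]\to(0,1)$ be of class $H^2$. For data $z_j(T_0)\in H^1_0(0,1)$, the equations \eqref{z} have a unique solution
$$
z_j\in C^0([T_0,T];H^1_0(0,1))\cap L^2(T_0,T;H^2(0,1))\cap H^1(T_0,T;L^2(0,1)).
$$
If $R\geq\|z_j(T_0)\|+\|h''\|_{L^1(T_0,T)}$, then
\begin{equation}\label{energy}
\sup_{[T_0,T]}\|z_j\|\leq R,\qquad\int_{T_0}^T\|\partial_yz_j\|^2\,dt\leq R^2.
\end{equation}
Moreover, with $u$ given by \eqref{change}, the pair $(h,u)$ is a weak solution on $[T_0,T]$ for the control
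\begin{equation}\label{force}
g:=mh''-\llbracket\partial_xu\rrbracket(\cdot,h)\in L^2(T_0,T).
\end{equation}
\end{Proposition}

\begin{proof}
In the time variable $s=\int L_j^{-2}\,dt$, \eqref{z} is the usual Dirichlet problem for $\partial_sz-\partial_{yy}z+z\partial_yz=f$, with $f$ square integrable. Its global well-posedness in the stated class, for data in $H^1_0(0,1)$, is classical (Galerkin method, as for the plane Navier--Stokes equations \cite{Temam}).

Multiplying \eqref{z} by $z_j$ and using $L_j<1$, we get
$$
\frac12\frac{d}{dt}\|z_j\|^2+\|\partial_yz_j\|^2\leq|h''|\,\|z_j\|.
$$
This gives the first bound in \eqref{energy}, and then the second by integration.

The one-sided limits of $\partial_xu$ at the particle are $L_j'/L_j+L_j^{-2}\partial_yz_j(t,1)$, so $g\in L^2(T_0,T)$. Since $u$ does not jump across $x=h(t)$, it lies in $H^1(T_0,T;L^2(0,1))\cap L^2(T_0,T;H^1_0(0,1))$. Multiply the Burgers equation by $\psi$ and integrate by parts on both sides of the particle. The only boundary term is $\llbracket\partial_xu\rrbracket\xi=(mh''-g)\xi$, and an integration in time gives \eqref{identity} with initial time $T_0$.
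\end{proof}

The final position of the particle will be taken in the set
$$
\mathcal S=\Big\{a\in(0,1)\ ;\ \frac{a}{1-a}\in\sqrt2\,\mathbb Q\Big\}.
$$
It is dense in $(0,1)$, because $a\mapsto a/(1-a)$ is a homeomorphism onto $(0,\infty)$. We put
$$
r_k=e^{-k^4},\qquad\tau_k=2/k^2.
$$
The next statement, proved in Section \ref{sec_step}, says that a small oscillation of the particle, of duration $\tau_k$, reduces the size of the fluid velocity from $r_k$ to $r_{k+1}$.

\begin{Proposition}\label{step}
For each $a\in\mathcal S$ there is an integer $k_0\geq2$ with the following property. Let $k\geq k_0$, and let $z_1(0),z_2(0)\in H^1_0(0,1)$ satisfy $\|z_j(0)\|\leq r_k$. Then there is $\eta\in C_c^\infty(0,\tau_k)$ with $|\eta''|\leq1$ such that $h=a+\eta$ takes its values in $(0,1)$ and the solutions of \eqref{z} satisfy
$$
\|z_j(\tau_k)\|\leq r_{k+1}\qquad(j=1,2).
$$
\end{Proposition}

\section{Proof of Theorem \ref{main}}\label{sec_main}

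Fix $a\in\mathcal S$ with $|a-h_T|<\varepsilon$, let $k_0$ be given by Proposition \ref{step}, and define
$$
t_{k_0}=1+2/r_{k_0},\qquad t_{k+1}=t_k+\tau_k\quad(k\geq k_0),\qquad T=\lim_{k\to\infty}t_k<\infty.
$$
The time $T$ depends only on $a$. We show that every initial state can be driven to $h(T)=a$, $h'(T)=0$, $u(T,\cdot)=0$.

\begin{proof}[Proof of Theorem \ref{main}]
We build the path in three steps and compute the force in a fourth.

\medskip
\underline{Step 1: Moving the particle to $a$.}
We start with $g=0$. By Proposition \ref{cauchy} and Definition \ref{weak}, there is $T_0\in(0,1)$ such that the solution exists on $[0,T_0]$, with $u(T_0,\cdot)\in H^1_0(0,1)$ and $u(T_0,h(T_0))=h'(T_0)$. Thus \eqref{change} defines $z_j(T_0)\in H^1_0(0,1)$. From now on we prescribe $h$, and the fluid is given by Proposition \ref{path}.

Let $\phi(t)=h(T_0)+(t-T_0)h'(T_0)$. Take a smooth $\theta:[T_0,1]\to[0,1]$ which equals $1$ near $T_0$, and which vanishes near $1$ and wherever $\phi\notin(0,1)$. On $[T_0,1]$ we set $h=\theta\phi+(1-\theta)a$. This path stays in $(0,1)$, has the right position and velocity at $T_0$, and satisfies $h(1)=a$, $h'(1)=0$.

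\medskip
\underline{Step 2: Holding the particle at $a$.}
On $[1,t_{k_0}]$ we set $h=a$, so that $u$ vanishes at $x=0,a,1$. Choose $\rho>0$ with $\rho\|u(1,\cdot)\|_{L^\infty}\leq1$. The function $v(t,x)=(1+x)/(t-1+\rho)$ solves the Burgers equation. Hence $w=u-v$ satisfies
$$
\partial_tw-\partial_{xx}w+w\,\partial_xw+\partial_x(vw)=0\qquad(x\neq a),
$$
and $w_+=\max(w,0)$ vanishes for $t=1$ and for $x=0,a,1$. Multiplying by $w_+$ and integrating, we obtain
$$
\frac12\frac{d}{dt}\|w_+\|^2+\|\partial_xw_+\|^2+\frac12\int_0^1(\partial_xv)\,w_+^2\,dx=0.
$$
As $\partial_xv>0$, it follows that $w_+=0$, and so $u\leq2/(t-1)$. The same argument applies to $-u(t,1-x)$, whence $|u|\leq2/(t-1)$. By \eqref{change} and the choice of $t_{k_0}$,
$$
\|z_j(t_{k_0})\|\leq r_{k_0}\qquad(j=1,2).
$$

\medskip
\underline{Step 3: Oscillations around $a$.}
We apply Proposition \ref{step} successively on the intervals $[t_k,t_{k+1}]$, $k\geq k_0$. This defines $h$ on $[t_{k_0},T)$, with values in $(0,1)$, and gives
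\begin{equation}\label{decay}
\|z_j(t_k)\|\leq r_k\qquad(k\geq k_0,\ j=1,2).
\end{equation}
We have $h=a$ near each $t_k$ and $|h''|\leq1$ on $[t_{k_0},T)$. Therefore $|h'|\leq\tau_k$ and $|h-a|\leq\tau_k^2$ on $[t_k,t_{k+1}]$. So $h$ extends to a path $[T_0,T]\to(0,1)$ of class $H^2$, with $h(T)=a$ and $h'(T)=0$.

\medskip
\underline{Step 4: The force.}
Apply Proposition \ref{path} to this path on the whole of $[T_0,T]$. By uniqueness, the solution agrees on $[T_0,T)$ with the one built above. It is continuous up to $T$, so \eqref{decay} gives $z_1(T)=z_2(T)=0$, and \eqref{change} gives $u(T,\cdot)=0$. Let $g=0$ on $(0,T_0)$ and define $g$ by \eqref{force} on $(T_0,T)$. Then $g\in L^2(0,T)$. Since \eqref{identity} is additive in time, $(h,u)$ is the weak solution of \eqref{system} on $[0,T]$ for this control.
\end{proof}

\section{Burgers equation with an oscillating particle}\label{sec_step}

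It remains to prove Proposition \ref{step}. Fix $a\in\mathcal S$ and put $a_1=a$, $a_2=1-a$. Below, $C$ denotes positive constants depending only on $a$.

The Dirichlet operator $-a_j^{-2}\partial_{yy}$ has eigenfunctions $e_n(y)=\sqrt2\sin(n\pi y)$ and eigenvalues $\lambda_{j,n}=(n\pi/a_j)^2$, $n\geq1$. Write $a_1/a_2=\sqrt2\,p/q$ with positive integers $p,q$, and let $\gamma=\pi^2/(qa)^2$. Then
$$
\lambda_{1,n}=\gamma\,(qn)^2,\qquad\lambda_{2,n}=2\gamma\,(pn)^2.
$$
A nonzero square is never twice a square. Hence the $\lambda_{j,n}$ are pairwise distinct, and any two of them differ by at least $\gamma$.

\begin{Lemma}\label{moments}
Let $N\geq2$ and $\Lambda=\{\lambda_{j,n}\ ;\ j=1,2,\ 1\leq n\leq N\}$. For all real numbers $(b_\lambda)_{\lambda\in\Lambda}$ there is $\eta\in C_c^\infty(0,2/N)$ such that
$$
\int\eta''(t)e^{\lambda t}\,dt=b_\lambda\quad(\lambda\in\Lambda),\qquad\|\eta''\|_{L^\infty}\leq N^{CN}\max_\lambda|b_\lambda|.
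$$
\end{Lemma}

\begin{proof}
Fix once and for all $\chi\in C_c^\infty(0,1)$ with $\chi\geq0$ and $\int\chi=1$. To a polynomial $P=\sum_{i=0}^{2N-1}p_iX^i$ we associate $\eta(t)=\sum_ip_i\,\chi(N^2t-i)$, which belongs to $C_c^\infty(0,2/N)$. Two integrations by parts give
$$
\int\eta''(t)e^{\lambda t}\,dt=c_\lambda P(x_\lambda),\qquad\text{where}\quad x_\lambda=e^{\lambda/N^2},\quad c_\lambda=\frac{\lambda^2}{N^2}\int_0^1\chi(s)e^{\lambda s/N^2}\,ds\geq\frac1{N^2}.
$$
So we take the Lagrange polynomial
$$
P(X)=\sum_{\lambda\in\Lambda}\frac{b_\lambda}{c_\lambda}\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{X-x_\mu}{x_\lambda-x_\mu}.
$$
We have $1\leq x_\mu\leq C$, and $|x_\lambda-x_\mu|\geq\gamma/N^2$ for $\lambda\neq\mu$. The sum of the moduli of the coefficients is a submultiplicative norm on polynomials, so
$$
\sum_i|p_i|\leq2N\cdot N^2\,(CN^2)^{2N-1}\max_\lambda|b_\lambda|.
$$
Since $\|\eta''\|_{L^\infty}\leq CN^4\max_i|p_i|$ and $N\geq2$, the bound follows.
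\end{proof}

\begin{proof}[Proof of Proposition \ref{step}]
Let $k\geq2$ and $N=k^3$, so that $2/N\leq k^{-2}$ and $\tau_k=2k^{-2}<1$. For $h=a+\eta$ we have $L_j=a_j+\sigma_j\eta$, with $\sigma_1=1$ and $\sigma_2=-1$. We compare $z_j$ with the solution of the heat equation
\begin{equation}\label{linear}
\partial_t\zeta_j-a_j^{-2}\partial_{yy}\zeta_j=-\sigma_ja_j\eta''\,y,\qquad\zeta_j(t,0)=\zeta_j(t,1)=0,\qquad\zeta_j(0)=z_j(0).
\end{equation}

\medskip
\underline{Step 1: Choice of $\eta$.}
For $\lambda=\lambda_{j,n}$, equation \eqref{linear} gives
\begin{equation}\label{modes}
e^{\lambda t}\langle\zeta_j(t),e_n\rangle=\langle z_j(0),e_n\rangle-\sigma_ja_j\langle y,e_n\rangle\int_0^t\eta''(s)e^{\lambda s}\,ds,
\end{equation}
and $|\langle y,e_n\rangle|=\sqrt2/(n\pi)$. We take $\eta$ from Lemma \ref{moments}, with
$$
b_{\lambda_{j,n}}=\frac{\langle z_j(0),e_n\rangle}{\sigma_ja_j\langle y,e_n\rangle},\qquad|b_{\lambda_{j,n}}|\leq CNr_k\qquad(j=1,2,\ n\leq N).
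$$
Then
\begin{equation}\label{R}
R:=r_k+\|\eta''\|_{L^\infty}\leq\exp\big(Ck^3\log k-k^4\big).
\end{equation}
We choose $k_0$ so large that the right-hand side is at most $\frac12\min(a_1,a_2)$ for $k\geq k_0$. Since $|\eta|\leq\|\eta''\|_{L^\infty}\leq R$, we then have $|\eta''|\leq1$ and $L_j\geq a_j/2$. In particular $h$ takes its values in $(0,1)$.

\medskip
\underline{Step 2: The linear part.}
The computation leading to \eqref{energy} also gives $\|\zeta_j\|\leq R$ on $[0,\tau_k]$. For $t\geq k^{-2}$ the right-hand side of \eqref{linear} vanishes and, by \eqref{modes}, $\zeta_j(t)$ is orthogonal to $e_1,\dots,e_N$. The other modes have $\lambda_{j,n}\geq N^2$, so
\begin{equation}\label{linpart}
\|\zeta_j(\tau_k)\|\leq e^{-N^2/k^2}R=r_kR\leq R^2.
\end{equation}

\medskip
\underline{Step 3: The remainder.}
The difference $d_j=z_j-\zeta_j$ has zero initial and boundary values, and it solves
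$$
\partial_td_j-a_j^{-2}\partial_{yy}d_j=\partial_yF_j,\qquad
F_j=\big(L_j^{-2}-a_j^{-2}\big)\partial_yz_j-\frac{z_j^2}{2L_j^2}-\frac{\eta\eta''y^2}{2}.
$$
We have $|L_j^{-2}-a_j^{-2}|\leq CR$ and $|\eta\eta''|\leq R^2$. By \eqref{energy}, also $\|z_j^2\|\leq\|z_j\|\,\|z_j\|_{L^\infty(0,1)}\leq R\,\|\partial_yz_j\|$. Thus $\|F_j\|\leq CR\,\|\partial_yz_j\|+R^2$. Multiplying the equation by $d_j$ and using $a_j<1$, we get
$$
\frac{d}{dt}\|d_j\|^2\leq-2\|\partial_yd_j\|^2-2\langle F_j,\partial_yd_j\rangle\leq\|F_j\|^2\leq CR^2\|\partial_yz_j\|^2+2R^4.
$$
The second bound in \eqref{energy} now yields $\|d_j(\tau_k)\|\leq CR^2$. Together with \eqref{linpart} and \eqref{R}, this gives
$$
\|z_j(\tau_k)\|\leq CR^2\leq\exp\big(Ck^3\log k-2k^4\big).
$$
After increasing $k_0$, in a way that depends only on $a$, the right-hand side is at most $e^{-(k+1)^4}=r_{k+1}$ for all $k\geq k_0$.
\end{proof}

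\end{document}
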